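\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fa}{\mathfrak{A}}
\newcommand{\fb}{\mathfrak{B}}
\newcommand{\fl}{\mathfrak{L}}
\newcommand{\ft}{\mathfrak{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\pol}{Pol}

\title{Finite symmetries that fail to lift,\\ and a uniform identity that fails to exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identities that must hold among the polymorphisms of a structure which does not primitively positively interpret every finite structure.

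For interpretations with parameters, we construct one finite minor condition that holds in all finite structures of this kind and does not lift to the countably categorical ones. It fails, even modulo outer endomorphisms, in every countably categorical model-complete core that pp-defines disequality and defines an infinite linear order or binary branching relation. This includes the tractable templates $(\Q;<,\neq)$ and the rooted triple structure. Hence there is no general principle transferring single identities from finite to finitely bounded homogeneous templates.

For interpretations without parameters, we prove that no nontrivial system of identities holds in all finite cores of this kind. This answers a question of Barto, Bodor, Kozik, Mottet and Pinsker in the negative. For finite cores whose automorphism group has $d$ generators, $d+1$ function symbols always suffice, and $d$ can be necessary.
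\end{abstract}

\section{Introduction}

\subsection{The story}

A structure that pp-interprets the clique $K_3$ has a hard Constraint Satisfaction Problem (CSP). A finite structure that does not must be symmetric in some way: its polymorphisms satisfy nontrivial identities. Much of the algebraic theory of CSPs is about finding out which ones.

When parameters are allowed in the interpretation, there are two kinds of answers. Some conditions depend on the structure. Examples are the weak near-unanimity (WNU) polymorphisms of Mar\'oti and McKenzie~\cite{MM} and the cyclic polymorphisms of Barto and Kozik~\cite{BK}, whose arity cannot be fixed in advance. Other conditions are \emph{uniform}: a single finite system of identities serves all finite structures. The first of these was found by Siggers~\cite{Siggers}.

The passage to $\omega$-categorical model-complete cores has so far respected this division. There one asks for the \emph{pseudo-version} of a condition, in which the two sides of an identity need only agree after endomorphisms are applied to them. Barto and Pinsker~\cite{BP} lifted the Siggers identity in this sense. Barto, Bodor, Kozik, Mottet and Pinsker~\cite{BBKMP} lifted the identities of all non-bipartite graphs. The 4-ary Siggers identity was lifted under a conservativity assumption in~\cite{BKNP}, and for temporal and phylogeny templates in~\cite{BPS}.

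The failures known to us all concern conditions of the first kind. The structure $(\Q;<,\neq)$ has no pseudo-cyclic polymorphism (see~\cite{Book}). A construction in~\cite{BBKMP} avoids pseudo-WNU polymorphisms, and more generally any countable disjunction of conditions none of which is uniform. One might therefore hope that uniformity is the whole explanation.
\begin{itemize}
\item[(i)] Does every minor condition that holds in all finite structures not pp-interpreting $K_3$ with parameters hold, in its pseudo-version, in all such $\omega$-categorical model-complete cores? Does it hold at least in the finitely bounded homogeneous ones, which lie in the scope of the dichotomy conjecture of Bodirsky and Pinsker~\cite{BPP}?
\end{itemize}

Without parameters, uniformity is in doubt already in the finite. It is shown in~\cite{BBKMP} that a finite core which does not pp-interpret $K_3$ satisfies an explicit identity, with one unary symbol for each automorphism. The concluding section of that paper asks whether this dependence on the structure can be removed.
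\begin{itemize}
\item[(ii)] Is there one nontrivial identity that holds in all finite cores not pp-interpreting $K_3$?
\end{itemize}
This was proposed as a step towards a single invariant for all $\omega$-categorical model-complete cores that do not pp-interpret $K_3$. For reducts of finitely homogeneous Ramsey structures, Karl and Pinsker~\cite{KP} have since proved that \emph{some} nontrivial identities always witness this property.

\subsection{Our contributions}

We answer both questions in the negative.

\subsubsection{Barto and Kozik, revisited}

We first extract new uniform conditions from cyclic polymorphisms. The simplest one has a symbol $f$ with one argument for each triple $(i,j,k)$ of distinct elements of $\{1,\dots,7\}$, and a variable $x_{ij}$ for each ordered pair of distinct elements. The \emph{triangle condition} is
\begin{equation}\label{eq:triangle}
f\bigl((x_{ij})_{(i,j,k)}\bigr)\approx f\bigl((x_{jk})_{(i,j,k)}\bigr)\approx f\bigl((x_{ki})_{(i,j,k)}\bigr).
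\end{equation}
It is a loop condition of width $3$ in the terminology of~\cite{GJP}.

\begin{theorem}\label{thm:triangle}
A finite structure fails to pp-interpret $K_3$ with parameters if and only if it has an idempotent polymorphism satisfying the triangle condition.
\end{theorem}

Theorem~\ref{thm:triangle} has a structural form. For a set $X$, let $\ft(X)$ be the hypergraph whose vertices are the ordered pairs of distinct elements of $X$, and whose edges are the directed triangles $((a,b),(b,c),(c,a))$. Then a finite hypergraph that receives a homomorphism from $\ft(\{1,\dots,7\})$ has a constant edge or pp-interprets $K_3$ with parameters.

The proof composes two cyclic polymorphisms whose arities grow with the structure. A periodic orbit of the map $z\mapsto-2z$ on the circle then identifies their arguments down to a fixed number.

\subsubsection{Barto and Pinsker, revisited}

No linear order sees the three sides of a directed triangle alike. This is enough to answer~(i).

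\begin{theorem}\label{thm:order}
The model-complete core $(\Q;<,\neq)$ does not pp-interpret $K_3$ with parameters, and it does not satisfy the pseudo-version of the triangle condition.
\end{theorem}

This template is finitely bounded and homogeneous, and its CSP amounts to testing a digraph for acyclicity. The phenomenon is not confined to orders. Replacing the circle by a two-dimensional torus, we obtain a condition that excludes trees as well.

\begin{theorem}\label{thm:nolift}
There is a finite minor condition $\Sigma^*$ with the following properties.
\begin{itemize}
\item Every finite structure that does not pp-interpret $K_3$ with parameters satisfies $\Sigma^*$.
\item Let $\fa$ be an $\omega$-categorical model-complete core that pp-defines $\neq$. If $\fa$ first-order defines, with parameters, a linear order or a binary branching relation on an infinite subset of its domain, then $\fa$ does not satisfy the pseudo-version of $\Sigma^*$.
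\end{itemize}
\end{theorem}

The second item applies in particular to the template of the rooted triple problem. That template is tractable~\cite{ASSU} and even has a binary polymorphism that is commutative modulo endomorphisms~\cite{BJP}. So transfer fails both among the temporal and among the phylogeny templates.

\subsubsection{Siggers, revisited}

Our answer to~(ii) excludes identities of every shape, including nested ones.

\begin{theorem}\label{thm:nouniform}
For every $d\geq1$ there is a finite core $\fa_d$ of finite signature, with automorphism group $\Z_2^d$, such that
\begin{itemize}
\item $\fa_d$ does not pp-interpret $K_3$, and
\item every equational condition with fewer than $d$ function symbols that holds in $\fa_d$ is trivial.
\end{itemize}
Consequently, no nontrivial equational condition holds in all finite cores that do not pp-interpret $K_3$.
\end{theorem}

Finite cores are $\omega$-categorical model-complete cores, so no single equational condition serves the latter either. The number of generators of the automorphism group is the right measure here: the bound $d$ is off by at most one.

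\begin{theorem}\label{thm:generators}
Let $\fa$ be a finite core whose automorphism group can be generated by $d$ elements. Then $\fa$ fails to pp-interpret $K_3$ if and only if it satisfies
\begin{equation}\label{eq:marked}
h(\gamma_1(x),\dots,\gamma_d(x),x,y,x,z,y,z)\approx h(y,\dots,y,\,y,x,z,x,z,y).
\end{equation}
\end{theorem}

With all automorphisms in place of $d$ generators, this is the identity of~\cite{BBKMP}. Theorem~\ref{thm:generators} needs only a small change to the proof given there.

We do not settle the other lifting problem raised in~\cite{BBKMP}, namely whether pseudo-WNU polymorphisms exist on the conjecturally tractable side of the Bodirsky--Pinsker conjecture. We return to it in Section~\ref{sec:conclusion}.

\section{Preliminaries}

\subsection{Relations}

We write $[m]=\{1,\dots,m\}$ and apply functions to tuples entrywise. All structures are relational and countable. A \emph{pp-formula} is built from atomic formulas using conjunction and existential quantification. A structure $\fa$ \emph{pp-interprets} $\fb$ if there is a partial surjection $A^n\to B$ under which $B$, equality on $B$, and all relations of $\fb$ have pp-definable preimages. We add \emph{with parameters} if the formulas may mention elements of $A$.

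A digraph is \emph{smooth} if every vertex has an in-neighbor and an out-neighbor. A smooth digraph is \emph{linked} if the transitive closure of the relation ``to have a common out-neighbor'' is the full relation.

A \emph{binary branching relation} on a set $X$ is a relation $xy|z$ on triples of distinct elements, symmetric in $x$ and $y$, with the following two properties.
\begin{itemize}
\item For distinct $x,y,z$, exactly one of $xy|z$, $yz|x$, $zx|y$ holds. The element to the right of the bar is called the \emph{outlier} of the triple.
\item Every finite $Y\subseteq X$ with $|Y|\geq2$ has a \emph{root split}. This is a partition into two nonempty sides such that $xy|z$ whenever distinct $x,y$ lie on one side and $z$ lies on the other.
\end{itemize}
The leaves of a rooted binary tree carry such a relation.

\subsection{Orbits, $\omega$-categoricity, model-complete cores}

A structure $\fa$ is \emph{$\omega$-categorical} if $\aut(\fa)$ has finitely many orbits on $A^n$ for every $n$. The pointwise stabilizer of a finite tuple then has the same property. An $\omega$-categorical structure is a \emph{model-complete core} if every endomorphism agrees with an automorphism on each finite set. In that case all orbits of tuples are pp-definable~\cite{Book}. A finite model-complete core is called a \emph{core}.

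\subsection{Polymorphisms and identities}

A \emph{polymorphism} of $\fa$ is a homomorphism $\fa^n\to\fa$, and $\pol(\fa)$ is the set of all of them. We allow arguments to be indexed by any nonempty finite set. Polymorphisms preserve pp-definable relations. If $\fa$ is finite, then conversely every nonempty relation preserved by $\pol(\fa)$ is pp-definable. An operation $f$ is \emph{idempotent} if $f(x,\dots,x)=x$ for all $x$. It is \emph{cyclic} if it is invariant under a cyclic shift of its arguments.

An \emph{equational condition} is a set of identities between terms. It \emph{holds in} $\fa$, or is \emph{satisfied by} $\fa$, if its symbols can be interpreted by polymorphisms so that all the identities become true. It is \emph{trivial} if this can be done with projections on $\{0,1\}$. It is a \emph{minor condition} if each side of each identity contains exactly one occurrence of a function symbol.

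The \emph{pseudo-version} of a minor condition replaces each identity $s\approx t$ by $u(s)\approx v(t)$, with new unary symbols $u,v$ for every identity. Sharing unary symbols between identities would give a stronger condition, so our negative results cover that convention too.

We use the following known results. The first is folklore; see~\cite{BBKMP,Book}.

\begin{fact}\label{fact:trivial}
If $\fa$ pp-interprets $K_3$, then every equational condition that holds in $\fa$ is trivial. If $\fa$ pp-interprets $K_3$ with parameters, then every equational condition satisfied by idempotent polymorphisms of $\fa$ is trivial.
\end{fact}

\begin{fact}[\cite{BK}]\label{fact:cyclic}
A finite structure $\fa$ that does not pp-interpret $K_3$ with parameters has an idempotent cyclic polymorphism of every prime arity greater than $|A|$.
\end{fact}

\begin{fact}[\cite{BP,BBKMP}]\label{fact:pseudo}
Let $\fa$ be an $\omega$-categorical model-complete core. If $\fa$ satisfies the pseudo-version of $s(x,y,x,z,y,z)\approx s(y,x,z,x,z,y)$ or of $s(x,y)\approx s(y,x)$, then it does not pp-interpret $K_3$ with parameters.
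\end{fact}

\begin{fact}[{\cite[Lemma 3]{Canonical}}]\label{fact:compact}
Let $\fa$ be $\omega$-categorical, let $X$ be countable, and let $g,g'\colon X\to A$. Suppose that on every finite subset of $X$ we have $g'=\gamma\circ g$ for some $\gamma\in\aut(\fa)$. Then $u\circ g=v\circ g'$ for some self-embeddings $u,v$ of $\fa$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{BBKMP}}]\label{fact:loop}
Let $\fb$ be a finite smooth linked digraph without a loop, and let $\mathcal G\leq\aut(\fb)$. Then $\fb$ expanded by the $\mathcal G$-orbits of tuples pp-interprets $K_3$.
\end{fact}

Fact~\ref{fact:loop} is needed only for Theorem~\ref{thm:generators}.

\section{Uniform identities in finite structures}\label{sec:finite}

In this section we prove Theorem~\ref{thm:triangle} and the first item of Theorem~\ref{thm:nolift}. Both are instances of Theorem~\ref{thm:main} below.

\subsection{Dilation conditions and the main theorem}

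Let $\zeta=e^{2\pi i/3}$. The letter $\OO$ stands for one of the rings $\Z$ and $\Z[\zeta]$, and $\mathbb K$ stands for $\mathbb R$ or $\mathbb C$, respectively. Thus $\OO$ is a lattice in $\mathbb K$, and $\mathbb K/\OO$ is a circle or a torus, which we equip with the quotient metric.

\begin{definition}
Let $\alpha\in\OO$, let $W\subseteq\OO$ be finite with $|W|\geq2$, and let $m\geq|W|$. An injective tuple $\bar w\in W^k$ is \emph{similar} to $\bar w'\in W^k$ if
\[
\bar w'=\bar w+s\quad\text{or}\quad \bar w'=\alpha\bar w+s
\]
for some $s\in\OO$, which is added to every entry. Let $f$ be a symbol with one argument for each injection $\iota\colon W\to[m]$. For $\bar w\in W^k$ put
\[
f[\bar w]=f\bigl((x_{\iota(\bar w)})_\iota\bigr),
\]
a term whose variables are indexed by tuples from $[m]^k$. The \emph{dilation condition} $\Sigma(W,\alpha,m)$ consists of the identities $f[\bar w]\approx f[\bar w']$ for all $\bar w$ similar to $\bar w'$.
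\end{definition}

This is a finite minor condition. For $W=\{0,1,2\}\subseteq\Z$ and $\alpha=-2$, the pair $(0,1)$ is similar to $(1,2)$ and to $(2,0)$. Hence $\Sigma(\{0,1,2\},-2,7)$ contains the triangle condition.

\begin{theorem}\label{thm:main}
Suppose that $|\alpha|>1$ and that the elements of $W$ are pairwise incongruent modulo $\alpha-1$ in $\OO$. Then there is an $m$ such that every finite structure that does not pp-interpret $K_3$ with parameters has an idempotent polymorphism satisfying $\Sigma(W,\alpha,m)$. For $\OO=\Z$, $W=\{0,1,2\}$ and $\alpha=-2$, one can take $m=7$.
\end{theorem}

We fix such $\OO$, $W$ and $\alpha$ for the proof. An inner polymorphism will take care of translations, and an outer cyclic polymorphism of multiplication by $\alpha$. Two-level compositions of cyclic operations were used in a similar spirit in~\cite{BBKO}, to rule out finite tractable relaxations of a promise problem. The work here lies in keeping $m$ independent of the structure.

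\subsection{Operations invariant under translations}

The first lemma is the usual way of multiplying arities of cyclic operations.

\begin{lemma}\label{lem:translation}
Let $\fa$ be a finite structure that does not pp-interpret $K_3$ with parameters. Let $G$ be a finite abelian group such that all prime divisors of $|G|$ exceed $|A|$. Then $\fa$ has an idempotent polymorphism $t\colon A^G\to A$ with
\[
t\bigl((x_{g+h})_{g\in G}\bigr)=t\bigl((x_g)_{g\in G}\bigr)\quad\text{for all }h\in G.
\]
\end{lemma}

\begin{proof}
We use induction on $|G|$, taking the identity map for the trivial group. Otherwise let $H\leq G$ have prime index $p$, and let $g_0\in G\setminus H$. Take $t_H$ from the induction hypothesis and a cyclic $c$ of arity $p$ from Fact~\ref{fact:cyclic}. For $i\in\Z$ put $y_i=t_H((x_{ig_0+h})_{h\in H})$. Since $pg_0\in H$, we have $y_p=y_0$.

Define $t((x_g)_g)=c(y_0,\dots,y_{p-1})$. Translation by an element of $H$ fixes every $y_i$, and translation by $g_0$ shifts them cyclically. These elements generate $G$.
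\end{proof}

Call an odd prime $q$ \emph{suitable} if $q\equiv1$ modulo the positive integer $|\alpha-1|^2$. By Dirichlet's theorem there are infinitely many suitable primes. For suitable $q$ put
\[
\mu=1+\alpha+\dots+\alpha^{q-1}=\frac{\alpha^q-1}{\alpha-1},\qquad
\lambda=\frac{\mu-1}{\alpha-1},\qquad G_q=\OO/\mu\OO .
\]
The ring $\OO$ is closed under complex conjugation, so $\alpha-1$ divides $|\alpha-1|^2$ in $\OO$. Hence $\mu\equiv q\equiv1$ modulo $\alpha-1$, and $\lambda\in\OO$.

\begin{lemma}\label{lem:ring}
The ring $G_q$ is finite and satisfies $\alpha^q=1$. Every prime divisor of $|G_q|$ is at least $q-1$.
\end{lemma}

\begin{proof}
We have $\mu\neq0$ because $|\alpha|>1$, so $G_q$ is finite. Also $\mu$ divides $\alpha^q-1$.

Let $p$ be a prime dividing $|G_q|$. Then $pG_q\neq G_q$, so $G_q$ has a residue field of characteristic $p$. This field is a quotient of $\OO/p\OO$ and hence has $p$ or $p^2$ elements. In it we have $\alpha^q=1$. We also have $\alpha\neq1$, because $0=\mu=1+\lambda(\alpha-1)$. So $\alpha$ has multiplicative order $q$, and $q$ divides $p^2-1=(p-1)(p+1)$. Therefore $q\leq p+1$.
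\end{proof}

\subsection{A bounded number of colors}

\begin{lemma}\label{lem:coloring}
There is an $m$ such that, for every sufficiently large suitable $q$, some $\chi\colon G_q\to[m]$ satisfies
\[
\chi(g+\alpha^j\lambda w)\neq\chi(g+\alpha^j\lambda w')
\]
for all $g\in G_q$, all $0\leq j<q$, and all distinct $w,w'\in W$. For $\OO=\Z$, $W=\{0,1,2\}$ and $\alpha=-2$, one can take $m=7$.
\end{lemma}

\begin{proof}
Division by $\mu$ gives a homomorphism of additive groups $\varphi\colon G_q\to\mathbb K/\OO$. We have
\[
\frac{\alpha^j\lambda}{\mu}=\frac{\alpha^j}{\alpha-1}-\frac{\alpha^j}{\alpha^q-1}
\;\equiv\; z_j:=\frac1{\alpha-1}-\frac{\alpha^j}{\alpha^q-1}\pmod{\OO}.
\]
Let $D$ be the set of nonzero differences of elements of $W$. The two arguments of $\chi$ in the statement have $\varphi$-images that differ by $\delta z_j$ for some $\delta\in D$.

It therefore suffices to find $\varepsilon>0$, independent of $q$, such that every $\delta z_j$ has distance at least $\varepsilon$ from $\OO$. We can then partition $\mathbb K/\OO$ into finitely many sets $X_1,\dots,X_m$, within each of which all distances are less than $\varepsilon$, and define $\chi(g)$ by $\varphi(g)\in X_{\chi(g)}$.

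Consider the set
\[
Z=\Bigl\{\frac{\delta}{\alpha-1}-\frac{\delta}{\alpha^k}:\delta\in D,\ k\geq1\Bigr\}\cup\Bigl\{\frac{\delta}{\alpha-1}:\delta\in D\Bigr\}.
\]
It does not depend on $q$, and it is compact because $|\alpha|>1$.

We claim that $Z$ is disjoint from $\OO$. For its second part, this is the assumption on $W$. Suppose that $\delta/(\alpha-1)-\delta/\alpha^k=z\in\OO$. Then
\[
\delta\alpha^k-\delta(\alpha-1)=z\alpha^k(\alpha-1).
\]
Reducing modulo $\alpha-1$ gives $\delta\equiv0$, again contrary to the assumption.

So $Z$ has a positive distance $2\varepsilon$ from $\OO$. With $k=q-j\geq1$ we have
\[
\delta z_j=\frac{\delta}{\alpha-1}-\frac{\delta}{\alpha^k}-\frac{\delta}{\alpha^k(\alpha^q-1)}.
\]
For large $q$, the last term has absolute value less than $\varepsilon$ for all $\delta$ and $k$. This proves the general statement.

In the special case, $D=\{\pm1,\pm2\}$ and $-2z_j\equiv z_{j+1}$ modulo $\Z$, where indices are taken modulo $q$. So we only need to examine
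\[
-z_j=\frac13-\frac{(-2)^j}{2^q+1},\qquad 0\leq j<q.
\]
There are three cases.
\begin{itemize}
\item For $j\leq q-3$, this number is within $\frac18$ of $\frac13$.
\item For $j=q-2$, which is odd, it lies between $\frac13$ and $\frac7{12}$.
\item For $j=q-1$, it equals $-\frac16+\frac1{2(2^q+1)}$, which lies between $-\frac16$ and $-\frac17$ once $q\geq5$.
\end{itemize}
Thus $\varepsilon=\frac17$ works, and the seven arcs $[\frac{i-1}7,\frac i7)$ form the required partition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m$ from Lemma~\ref{lem:coloring}. Given a finite structure $\fa$ as in the statement, choose a suitable prime $q>|A|+1$ for which the coloring $\chi$ exists. Lemmas~\ref{lem:translation} and~\ref{lem:ring} give an idempotent polymorphism $t$ indexed by $G_q$ and invariant under translations. Fact~\ref{fact:cyclic} gives an idempotent cyclic polymorphism $c$ of arity $q$.

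Since $\alpha^q=1$ in $G_q$, the element $\alpha^j\in G_q$ is well defined for $j\in\Z_q$. By the choice of $\chi$, the map
\[
\iota_{j,g}\colon W\to[m],\qquad w\mapsto\chi(g+\alpha^j\lambda w),
\]
is injective for all $j\in\Z_q$ and $g\in G_q$. So we can define an idempotent polymorphism by
\[
f\bigl((x_\iota)_\iota\bigr)=c\Bigl(\bigl(t((x_{\iota_{j,g}})_{g\in G_q})\bigr)_{j\in\Z_q}\Bigr).
\]
For an injective tuple $\bar w$ from $W$, we then have
\[
f[\bar w]=c\bigl(a_0(\bar w),\dots,a_{q-1}(\bar w)\bigr),\qquad\text{where}\quad
a_j(\bar w)=t\bigl((x_{\chi(g+\alpha^j\lambda\bar w)})_{g\in G_q}\bigr).
\]
If $\bar w'=\bar w+s$, then invariance of $t$ under translation by $\alpha^j\lambda s$ gives $a_j(\bar w')=a_j(\bar w)$. If $\bar w'=\alpha\bar w+s$, the same invariance gives $a_j(\bar w')=a_{j+1}(\bar w)$. As $c$ is cyclic, $f[\bar w]=f[\bar w']$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
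The elements $0,1,2$ are incongruent modulo $3$, so Theorem~\ref{thm:main} gives the forward implication. No projection satisfies~\eqref{eq:triangle}, because $(i,j)\neq(j,k)$. The converse therefore follows from Fact~\ref{fact:trivial}.
\end{proof}

For the structural form stated in the introduction, evaluate $x_{ij}$ at the image of the vertex $(i,j)$. The three terms of~\eqref{eq:triangle} then form an edge, and that edge is constant.

We now define the condition of Theorem~\ref{thm:nolift}. Put $\eta=1+\zeta=e^{\pi i/3}$, so that $T=\{0,1,\eta\}$ is an equilateral triangle of side $1$. Let
\[
W^*=T+T+T\subseteq\Z[\zeta],\qquad\alpha^*=3\zeta .
\]
The set $W^*$ consists of the ten lattice points of the triangle with corners $0,3,3\eta$. Its differences have absolute value at most $3$. Nonzero multiples of $\alpha^*-1$ have absolute value at least $|3\zeta-1|=\sqrt{13}$. So Theorem~\ref{thm:main} applies and provides a number $m^*$. We set
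\[
\Sigma^*=\Sigma(W^*,\alpha^*,m^*),
\]
and the first item of Theorem~\ref{thm:nolift} follows. For later use, note that $\zeta\eta=-1$, whence
\begin{equation}\label{eq:rotate}
\alpha^*\cdot(0,1,\eta)+3=(3,3\eta,0).
\end{equation}

\section{Countably categorical structures to which they do not lift}\label{sec:infinite}

\subsection{From identities to configurations}

\begin{lemma}\label{lem:config}
Let $\fa$ be an $\omega$-categorical model-complete core that pp-defines $\neq$ and satisfies the pseudo-version of $\Sigma(W,\alpha,m)$. Let $\mathcal G$ be the pointwise stabilizer in $\aut(\fa)$ of a finite tuple $\bar c$, and let $O\subseteq A$ be an infinite orbit of $\mathcal G$. Then there is an injection $P\colon W\to O$ such that $P(\bar w)$ and $P(\bar w')$ lie in the same $\mathcal G$-orbit whenever $\bar w$ is similar to $\bar w'$.
\end{lemma}

\begin{proof}
Let $f$, together with suitable endomorphisms, witness the pseudo-version. The endomorphism $x\mapsto f(x,\dots,x)$ agrees on $\bar c$ with an automorphism. We compose $f$ with the inverse of this automorphism and adjust the unary witnesses accordingly. Then $f(\bar c,\dots,\bar c)=\bar c$.

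Choose distinct $o_1,\dots,o_m\in O$ and put
\[
P(w)=f\bigl((o_{\iota(w)})_\iota\bigr).
\]
The tuples $(\bar c,o_i)$ lie in a single orbit of $\aut(\fa)$. This orbit is pp-definable and hence preserved by $f$, so $P(w)\in O$. Every $\iota$ is injective and $f$ preserves $\neq$, so $P$ is injective.

Let $\bar w\in W^k$ be similar to $\bar w'$, and let $u,v$ be endomorphisms with $u(f[\bar w])=v(f[\bar w'])$. For $l\in[k]$, evaluating each variable $x_{(i_1,\dots,i_k)}$ at $o_{i_l}$ gives $u(P(w_l))=v(P(w'_l))$. Evaluating all variables at one entry of $\bar c$ at a time gives $u(\bar c)=v(\bar c)$. Endomorphisms preserve orbits, so $(\bar c,P(\bar w))$ and $(\bar c,P(\bar w'))$ lie in the same orbit of $\aut(\fa)$.
\end{proof}

\subsection{Orders}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The endomorphisms of $(\Q;<,\neq)$ are the strictly increasing maps, so it is a model-complete core. Fix an embedding $e$ of the lexicographic order on $\Q^6$ into $(\Q;<)$, and put
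\[
s(x_1,\dots,x_6)=e(x_1+x_2,\ x_3+x_4,\ x_5+x_6,\ x_1,\ x_3,\ x_5).
\]
This operation is injective and preserves $<$, so it is a polymorphism.

In both $s(x,y,x,z,y,z)$ and $s(y,x,z,x,z,y)$, the first three arguments of $e$ are $x+y$, $x+z$, $y+z$. These sums determine $(x,y,z)$. Hence the two maps $\Q^3\to\Q$ are injective and induce the same linear order on $\Q^3$. By Facts~\ref{fact:compact} and~\ref{fact:pseudo}, the structure does not pp-interpret $K_3$ with parameters.

Suppose that a polymorphism $f$ witnesses the pseudo-version of~\eqref{eq:triangle}. Put
\[
a=f\bigl((i)_{(i,j,k)}\bigr),\qquad b=f\bigl((j)_{(i,j,k)}\bigr),\qquad c=f\bigl((k)_{(i,j,k)}\bigr).
\]
These numbers are distinct, since $f$ preserves $\neq$. Evaluate every variable $x_{ij}$ first at $i$ and then at $j$. The three terms of~\eqref{eq:triangle} yield the pairs $(a,b)$, $(b,c)$ and $(c,a)$. As the unary witnesses are strictly increasing, these three pairs are ordered in the same way. This is impossible.
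\end{proof}

In structural terms, $\ft(\Q)$ contains $\ft([7])$ and has no edge within an orbit of $\aut(\Q;<)$. Together with the orbits of that group it is pp-interpretable in $(\Q;<,\neq)$, so it does not pp-interpret $K_3$ with parameters.

\subsection{Trees}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:nolift}]
Suppose that $\fa$ satisfies the pseudo-version of $\Sigma^*$. Let $\bar c$ list the parameters that define the infinite set and the relation on it. That set contains an infinite orbit $O$ of the stabilizer of $\bar c$. We use Lemma~\ref{lem:config} to pull the relation back to $W^*$. We obtain a linear order or a binary branching relation on $W^*$ that does not distinguish similar tuples. In particular, it does not distinguish a tuple from its translates inside $W^*$.

Call the least element, respectively the outlier, of a triple its \emph{special} element. We prove the following claim.
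\begin{quote}
If $T=\{a,b,c\}$ and $c$ is special in $T$, then $3c$ is special in $\{3a,3b,3c\}$.
\end{quote}
The claim finishes the proof. It says that the special element has the same position in $(0,1,\eta)$ as in $(0,3,3\eta)$. By~\eqref{eq:rotate}, it also has that position in $(3,3\eta,0)$. But the last two triples are different cyclic shifts of each other, which is a contradiction.

Note that $T\subseteq W^*$, and that $z+T\subseteq W^*$ for every $z\in T+T$.

In the case of a linear order, $c<a$ gives $z+c<z+a$ for all $z\in T+T$. Thus $3c<2c+a<c+2a<3a$, and likewise $3c<3b$.

In the case of a binary branching relation, we have $ab|c$. Every element of $W^*$ can be written uniquely as $ia+jb+kc$ with nonnegative integers $i,j,k$ of sum $3$. Let \emph{row $k$} consist of the elements with a given $k$. Fix a root split of $W^*$.

Two consecutive elements of a row have the form $z+a$ and $z+b$ with $z\in T+T$. By translation, $z+c$ is the outlier of $z+T$. If $z+a$ and $z+b$ were on different sides of the split, then one of them would be the outlier instead. So each row $k$ lies on a single side $s_k\in\{0,1\}$, and $s_0,s_1,s_2,s_3$ are not all equal.

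Suppose that $s_0=s_3$, say both are $0$. Put $p_k=(3-k)a+kc$, an element of row $k$. The triples $(p_0,p_1,p_2)$ and $(p_1,p_2,p_3)$ are translates, so their outliers have the same position. The split, however, gives the following positions.
\[
\begin{array}{c|c|c}
(s_0,s_1,s_2,s_3)&\text{outlier of }(p_0,p_1,p_2)&\text{outlier of }(p_1,p_2,p_3)\\\hline
(0,1,1,0)&\text{first}&\text{third}\\
(0,1,0,0)&\text{second}&\text{first}\\
(0,0,1,0)&\text{third}&\text{second}
\end{array}
\]
Hence $s_0\neq s_3$. Since $3a$ and $3b$ lie in row $0$ and $3c$ lies in row $3$, the element $3c$ is the outlier of these three.
\end{proof}

We check that the tree case gives a second counterexample to~(i). Let $L$ be the set of finitely supported functions $\Q\to\Z_2$. For distinct $x,y\in L$, let $\delta(x,y)$ be the least point at which they differ. For distinct $x,y,z$, put $xy|z$ if $\delta(x,y)>\delta(x,z)$. This is a binary branching relation.

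The structure $\fl=(L;|)$ is the finitely bounded homogeneous template of the rooted triple problem~\cite{BJP}. It pp-defines $x\neq y$ by $\exists z\,(xy|z)$. Its endomorphisms are embeddings, so it is a model-complete core. The first assertion below is due to Bodirsky, Jonsson and Pham~\cite{BJP}; we include a short verification.

\begin{proposition}
The structure $\fl$ satisfies the pseudo-version of $s(x,y)\approx s(y,x)$, and so does not pp-interpret $K_3$ with parameters. It does not satisfy the pseudo-version of $\Sigma^*$.
\end{proposition}

\begin{proof}
Fix an embedding $e$ of the lexicographic order on $\Q\times\{0,1\}$ into $\Q$. Let $s(x,y)\in L$ take the value $x(r)+y(r)$ at $e(r,0)$, the value $x(r)$ at $e(r,1)$, and the value $0$ elsewhere.

Let $r$ be the least point at which two distinct pairs $(x,y)$ and $(x',y')$ differ. Their images first differ at $e(r,0)$ if exactly one component differs at $r$, and at $e(r,1)$ if both do. Hence $s$ is injective and preserves $|$. The description is unchanged when the two components are exchanged. By homogeneity, $s(x,y)$ and $s(y,x)$ therefore agree on every finite set up to an automorphism. Now apply Facts~\ref{fact:compact} and~\ref{fact:pseudo}. The last assertion is a case of Theorem~\ref{thm:nolift}.
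\end{proof}

\section{Finite cores without a uniform identity}\label{sec:uniform}

We now forbid parameters. The disjoint union of two triangles satisfies nontrivial identities~\cite[Example 6.3]{BMOOPW}. The reason is that a polymorphism can choose which argument to copy according to the components in which its arguments lie. We use many copies of this mechanism, one for each hyperplane of $\Z_2^d$. Fewer than $d$ operations always leave one hyperplane in place, and the corresponding copy is then of no use to them.

\subsection{The construction}

Let $V=\Z_2^d$, and let $\Lambda$ be the set of nonzero linear maps $V\to\Z_2$. The domain of $\fa_d$ is $V\times\{0,1\}^\Lambda$. We write $v(x)\in V$ and $b_\ell(x)\in\{0,1\}$, for $\ell\in\Lambda$, for the coordinates of an element $x$. For $c\in V$, let $\tau_c$ be the permutation that adds $c$ to $v(x)$ and leaves all bits $b_\ell(x)$ unchanged. The relations of $\fa_d$ are:
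\begin{itemize}
\item the graph of $\tau_c$, for each $c\in V$;
\item the equivalence relation $E_\ell=\{(x,y):\ell(v(x))=\ell(v(y))\}$, for each $\ell\in\Lambda$;
\item for each $\ell\in\Lambda$, the set $N_\ell$ of triples $(x,y,z)$ within one $E_\ell$-class such that exactly one of $b_\ell(x)$, $b_\ell(y)$, $b_\ell(z)$ equals $1$.
\end{itemize}

\begin{lemma}\label{lem:core}
The endomorphisms of $\fa_d$ are exactly the maps $\tau_c$. In particular, $\fa_d$ is a core with automorphism group $\Z_2^d$.
\end{lemma}

\begin{proof}
Every $\tau_c$ preserves all the relations. Conversely, let $g$ be an endomorphism. The formulas $\exists y\,N_\ell(x,x,y)$ and $\exists y\,N_\ell(y,y,x)$ define $b_\ell(x)=0$ and $b_\ell(x)=1$, so $g$ changes no bit. The intersection of all $E_\ell$ is the kernel of $v$, so $v(g(x))=\bar g(v(x))$ for some $\bar g\colon V\to V$. Since $g$ commutes with every $\tau_c$, we have $\bar g(c)=\bar g(0)+c$. Thus $g=\tau_{\bar g(0)}$.
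\end{proof}

\begin{lemma}\label{lem:identity}
The structure $\fa_d$ satisfies~\eqref{eq:marked}, and it does not pp-interpret $K_3$.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_d$ be a basis of $V$, and put $\gamma_i=\tau_{c_i}$. We define $r=h(y_1,\dots,y_d,x_1,\dots,x_6)$ by
\[
v(r)=v(x_1)+v(x_4)+v(x_5),\qquad
b_\ell(r)=\begin{cases}
b_\ell(x_2)&\text{if }E_\ell(y_i,x_1)\text{ for all }i\in[d],\\
b_\ell(x_1)&\text{otherwise.}
\end{cases}
\]

We check that $h$ is a polymorphism. Applying $\tau_c$ to all arguments adds $3c=c$ to $v(r)$ and changes none of the case distinctions, so $h$ commutes with $\tau_c$. It preserves $E_\ell$ because $\ell$ is linear. Now take three inputs that are related by $N_\ell$ in every position. They are $E_\ell$-equivalent in every position, so their images are $E_\ell$-equivalent, and the same case defines $b_\ell$ for all three. The three output bits are thus copied from one triple of $N_\ell$. Hence $h$ preserves $N_\ell$.

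Both sides of~\eqref{eq:marked} have $V$-coordinate $v(x)+v(y)+v(z)$. Fix $\ell\in\Lambda$. On the left-hand side, $\ell(c_i)=1$ for some $i$, so the bit is copied from $x_1=x$. On the right-hand side, $y_i=x_1=y$ for all $i$, so the bit is copied from $x_2=x$. This proves the identity.

The identity~\eqref{eq:marked} is nontrivial, because in every argument of $h$ its two sides use different variables. By Fact~\ref{fact:trivial}, $\fa_d$ does not pp-interpret $K_3$.
\end{proof}

\begin{lemma}\label{lem:few}
Let $f_1,\dots,f_k$ be polymorphisms of $\fa_d$, where $k<d$. Then every system of identities satisfied by $f_1,\dots,f_k$ is trivial.
\end{lemma}

\begin{proof}
Fix an element $o$ with $v(o)=0$. The $k$ vectors $v(f_i(o,\dots,o))$ do not span $V$, so some $\ell\in\Lambda$ vanishes on all of them. Let $B$ be the $E_\ell$-class of $o$. Each $f_i$ preserves $E_\ell$ and sends $(o,\dots,o)$ into $B$. Hence $B$ is closed under every $f_i$.

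On $B$, the kernel of the surjection $b_\ell\colon B\to\{0,1\}$ is defined by the pp-formula
\[
\exists y,z\ \bigl(N_\ell(x,y,z)\wedge N_\ell(x',y,z)\bigr).
\]
So each $f_i$ induces an operation on $\{0,1\}$, and that operation preserves the 1-in-3 relation $\{(1,0,0),(0,1,0),(0,0,1)\}$. The only operations preserving this relation are the projections (see, e.g.,~\cite{Book}). Identities pass to subalgebras and to quotients, so these projections satisfy every identity that the $f_i$ satisfy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nouniform}]
The listed properties are Lemmas~\ref{lem:core}, \ref{lem:identity} and~\ref{lem:few}. Each symbol can be interpreted by only finitely many projections. By compactness, every nontrivial equational condition therefore has a finite nontrivial part. If that part has $k$ symbols, the condition fails in $\fa_{k+1}$.
\end{proof}

\subsection{Generators suffice}

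\begin{proof}[Proof of Theorem~\ref{thm:generators}]
Since~\eqref{eq:marked} is nontrivial, one implication is Fact~\ref{fact:trivial}. For the other we follow the argument of~\cite{BBKMP}; only the proof of linkedness changes.

Suppose that $\fa$ does not pp-interpret $K_3$, and let $\gamma_1,\dots,\gamma_d$ generate $\aut(\fa)$. Let $B\subseteq A^{A^3}$ be the set of ternary polymorphisms, and let $\pi_1,\pi_2,\pi_3\in B$ be the projections. Let $\to$ be the least binary relation on $B$ that is preserved by $\pol(\fa)$ and contains
\[
(\gamma_i\circ\pi_1,\pi_2)\quad\text{for }i\in[d],\qquad\qquad(\pi_i,\pi_j)\quad\text{for }i\neq j.
\]
The group $\aut(\fa)$ acts on $\fb=(B;\to)$ by automorphisms, through composition from the outside. The set $B$, the relation $\to$, and the orbits of this action on tuples are preserved by $\pol(\fa)$; for the orbits this uses that $\fa$ is a core. So $\fa$ pp-interprets $\fb$ together with these orbits.

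For every $g\in B$ we have $g(\pi_2,\pi_3,\pi_1)\to g\to g(\pi_2,\pi_3,\pi_1)$. Hence $\fb$ is smooth.

Let $\sim$ be the transitive closure of ``to have a common out-neighbor''. It is an equivalence relation invariant under $\aut(\fa)$. Therefore the set of automorphisms $\gamma$ with $\gamma\circ\pi_1\sim\pi_1$ is closed under composition. This set contains the identity. It also contains every $\gamma_i$, since $\gamma_i\circ\pi_1$ and $\pi_1$ share the out-neighbor $\pi_2$. As $\aut(\fa)$ is finite, the set is the whole group.

Any $g\in B$ shares the out-neighbor $g(\pi_2,\pi_3,\pi_2)$ with $g(\pi_1,\pi_1,\pi_1)$. Since $\fa$ is a core, the latter equals $\gamma\circ\pi_1$ for an automorphism $\gamma$. Hence $g\sim\pi_1$, and $\fb$ is linked.

By Fact~\ref{fact:loop} and the transitivity of pp-interpretations, $\fb$ has a loop. This loop is obtained by applying a polymorphism $h$ to the $d+6$ generating pairs. With the pairs listed in the appropriate order, this says that $h,\gamma_1,\dots,\gamma_d$ satisfy~\eqref{eq:marked}.
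\end{proof}

\section{Conclusion}\label{sec:conclusion}

We end with three problems that remain open.

\paragraph{Pseudo-WNUs.}
The relation behind the triangle condition is invariant under cyclic shifts but not under transpositions. The relation behind the WNU condition is invariant under all permutations. We do not know whether a fully symmetric relation can carry an obstruction like the one in Theorem~\ref{thm:order}, and our results do not decide the pseudo-WNU problem of~\cite{BBKMP} for reducts of finitely bounded homogeneous structures. They do show that a positive answer cannot come from a theorem that lifts all uniform identities to this class.

\paragraph{The extent of the failure.}
Which $\omega$-categorical model-complete cores satisfy the pseudo-versions of all uniform minor conditions? In the presence of $\neq$, Lemma~\ref{lem:config} turns this property into the existence of configurations that are invariant under translations and a dilation. Orders and binary trees lack some of these configurations. Is the same true of every infinite distal $\omega$-categorical structure?

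\paragraph{Smaller identities.}
The number $7$ in the triangle condition cannot be replaced by $4$. Indeed, every triangle of $K_4$ contains exactly one edge of a fixed perfect matching. So $\ft([4])$ maps to the affine relation $x+y+z=1$ on $\Z_3$, which has no constant tuple. We do not know whether $5$ or $6$ suffices, nor whether some uniform minor condition in only two variables fails to lift.

\begin{thebibliography}{99}

\bibitem{ASSU} A.~V. Aho, Y.~Sagiv, T.~G. Szymanski, and J.~D. Ullman, ``Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions,'' \emph{SIAM J. Comput.}, vol.~10, no.~3, pp. 405--421, 1981.

\bibitem{BBKMP} L.~Barto, B.~Bodor, M.~Kozik, A.~Mottet, and M.~Pinsker, ``Symmetries of structures that fail to interpret something finite,'' arXiv:2302.12112, 2023.

\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al, ``Algebraic approach to promise constraint satisfaction,'' \emph{J. ACM}, vol.~68, no.~4, 2021.

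\bibitem{BK} L.~Barto and M.~Kozik, ``Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem,'' \emph{Log. Methods Comput. Sci.}, vol.~8, no.~1, 2012.

\bibitem{BP} L.~Barto and M.~Pinsker, ``Topology is irrelevant (in a dichotomy conjecture for infinite domain constraint satisfaction problems),'' \emph{SIAM J. Comput.}, vol.~49, no.~2, pp. 365--393, 2020.

\bibitem{Book} M.~Bodirsky, \emph{Complexity of Infinite-Domain Constraint Satisfaction}, Lecture Notes in Logic, vol.~52. Cambridge University Press, 2021.

\bibitem{BJP} M.~Bodirsky, P.~Jonsson, and T.~V. Pham, ``The complexity of phylogeny constraint satisfaction problems,'' \emph{ACM Trans. Comput. Log.}, vol.~18, no.~3, 2017.

\bibitem{BMOOPW} M.~Bodirsky, A.~Mottet, M.~Ol\v{s}\'ak, J.~Opr\v{s}al, M.~Pinsker, and R.~Willard, ``Topology is relevant (in a dichotomy conjecture for infinite-domain constraint satisfaction problems),'' in \emph{Proc. LICS}, 2019.

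\bibitem{Canonical} M.~Bodirsky and M.~Pinsker, ``Canonical functions: a proof via topological dynamics,'' \emph{Contrib. Discrete Math.}, vol.~16, no.~2, pp. 36--45, 2021.

\bibitem{BPP} M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz, ``Projective clone homomorphisms,'' \emph{J. Symb. Log.}, vol.~86, no.~1, pp. 148--161, 2021.

\bibitem{BKNP} J.~Brunar, M.~Kozik, T.~Nagy, and M.~Pinsker, ``The sorrows of a smooth digraph: the first hardness criterion for infinite directed graph-colouring problems,'' in \emph{Proc. LICS}, 2025. arXiv:2501.17060.

\bibitem{BPS} J.~Brunar, M.~Pinsker, and M.~Sch\"obi, ``When Darwin met Ianus: dichotomies of expressivity,'' preprint, 2025.

\bibitem{GJP} P.~Gillibert, J.~Jonu\v{s}as, and M.~Pinsker, ``Pseudo-loop conditions,'' \emph{Bull. Lond. Math. Soc.}, vol.~51, no.~5, pp. 917--936, 2019.

\bibitem{KP} L.~Karl and M.~Pinsker, ``Automatic continuity for projective clone homomorphisms,'' arXiv:2611.14490, 2026.

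\bibitem{MM} M.~Mar\'oti and R.~McKenzie, ``Existence theor
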